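# Fixed-Matrix Decoupling of MAP Estimators in Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MAP estimator which recovers an i.i.d. vector $\mathbf x$ from $\mathbf y=\mathbf A\mathbf x+\mathbf z$ is studied for one fixed realization of $\mathbf A$. We ask whether all entries, or users, then see the same scalar channel, as replica analyses assume. The matrix has i.i.d. Gaussian columns with a well-conditioned covariance, the noise is white and Gaussian, the alphabet is compact, and the utility function is bounded and lower semicontinuous. The residual is assumed to have norm of order $\sqrt n$, which is automatic for finite alphabets. Without convexity or any replica ansatz, we prove that the conditional joint law of every fixed number of users is asymptotically independent of their indices if and only if the average error $n^{-1}\sum_j(\hat x_j-x_j)$ tends to zero in probability. Symmetric systems meet this criterion, including maximum-likelihood detection of equiprobable antipodal symbols at every load and noise level. The exactly matched MAP detector for sparse on-off symbols violates it at low signal-to-noise ratio, and the usual self-averaging assumption is false there. An example shows that the criterion does not extend to all orthogonally invariant ensembles.

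## I. Introduction

Suppose that $n$ users send the entries of an i.i.d. vector $\mathbf x\in\mathbb X^n$ through the channel
$$\mathbf y=\mathbf A\mathbf x+\mathbf z,$$
where $\mathbf A=[\mathbf a_1\cdots\mathbf a_n]$ is a random $k\times n$ matrix and $\mathbf z$ is white Gaussian noise. The receiver applies the postulated maximum-a-posteriori (MAP) estimator
$$\hat{\mathbf x}=\arg\min_{\mathbf v\in\mathbb X^n}\Big[\frac1{2\lambda}\|\mathbf y-\mathbf A\mathbf v\|^2+\sum_{j}u(v_j)\Big].\tag{1}$$
The decoupling principle replaces this system by $n$ copies of one scalar channel. If the law of $(x_j,\hat x_j)$ is averaged over a matrix with exchangeable columns, it does not depend on $j$, by symmetry. However, a set of short spreading codes or a sensing matrix is drawn once and used many times. User $j$ then experiences the law of $(x_j,\hat x_j)$ *conditioned on* $\mathbf A$, and these $n$ laws need not agree.

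The matched filter illustrates the difference. Its output is
$$\mathbf a_j^{\mathsf T}\mathbf y=\|\mathbf a_j\|^2x_j+\sum_{i\ne j}(\mathbf a_j^{\mathsf T}\mathbf a_i)x_i+\mathbf a_j^{\mathsf T}\mathbf z .$$
Given $\mathbf A$, the interference has mean $(\mathsf Ex)\sum_{i\neq j}\mathbf a_j^{\mathsf T}\mathbf a_i$, which varies from user to user unless $\mathsf Ex=0$. For the estimator (1), the mean of the source cannot be the relevant quantity: translating the alphabet, the source and $u$ together leaves all errors unchanged.

For linear receivers, conditional limit laws were established by Zhang, Chong and Tse [2] and by Guo, Verdú and Rasmussen [3]. Lei, Bickel and El Karoui [4] proved fixed-design normality of the coordinates of smooth convex M-estimators. Nonlinear detectors were analyzed with the replica method, beginning with Tanaka [5]. Guo and Verdú [6, Claim 1] stated their decoupling principle conditionally on the matrix, assuming self-averaging, and Rangan, Fletcher and Goyal [7] carried the analysis over to MAP estimators.

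Bereyhi, Müller and Schulz-Baldes [1] extended that analysis to replica symmetry breaking (RSB) and to orthogonally invariant ensembles. Their assumption (f) postulates that the conditional law of a user has a limit which is constant in $\mathbf A$. Their Proposition 1 derives, by replicas, that the limit does not depend on the index. Nonconvex estimators continue to be studied in the large-system limit [8], [9]. To our knowledge, however, the conditional law of a single user has not been treated rigorously for them, even for binary maximum-likelihood detection.

In this paper we settle the question for Gaussian matrices with i.i.d. columns, under the constraints of Section II. We show that

1. index independence of the joint laws of finitely many users is equivalent to a vanishing average error;
2. an average error of fixed sign forces a spread of the users' individual biases, for which we give an explicit lower bound;
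3. within the larger class of matrices in [1], one outlying eigenvalue can destroy index independence even in a symmetric system.

The main step is to prove that two independent transmissions over the same matrix have nearly orthogonal residuals. This resembles chaos in the external field, which Chen [10] proved for even-spin models through the Parisi formula. We use no formula for the optimal cost. Our use of correlated copies and Hermite degrees follows Chatterjee [11] and Eldan [12]. Combining positivity with a Bessel bound on an averaged Hessian is an idea of Chatterjee [13], and the role of a gradient set of small Gaussian width is in the spirit of Eldan [14].

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random array. The all-ones vector is $\mathbf 1$, and the $l$th unit vector is $\boldsymbol\iota_l$. For a projection $\mathbf Q$, we write $\mathbf Q^\perp=\mathbf I-\mathbf Q$. Constants $K$ do not depend on $k,n$ and may change from line to line. $O_P(1)$ means bounded in probability.

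## II. Problem Formulation

We impose the following constraints.

(a) $k,n\to\infty$ with $k/n\to\alpha\in(0,\infty)$. All limits, in hypotheses and conclusions, are understood to hold along every such sequence.

(b) $\mathbb X\subset\mathbb R$ is compact and has at least two points. The entries of $\mathbf x$ are i.i.d. with law $\mathrm p_x$ on $\mathbb X$. In (1), $\lambda>0$, and $u:\mathbb X\to[0,\infty)$ is bounded and lower semicontinuous.

(c) $\mathbf A=n^{-1/2}\mathbf C^{1/2}\mathbf G$, where $\mathbf G$ has i.i.d. $\mathcal N(0,1)$ entries. The deterministic covariance $\mathbf C=\mathbf C_k$ has its eigenvalues in a fixed compact subset of $(0,\infty)$.

(d) $\mathbf z\sim\mathcal N(\mathbf 0,\lambda_0\mathbf I_k)$ with $\lambda_0>0$, and $\mathbf x,\mathbf G,\mathbf z$ are independent.

(e) For some $c_0>0$, we have $\mathsf P(\|\mathbf y-\mathbf A\hat{\mathbf x}\|\ge c_0\sqrt n)\to1$.

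Constraint (e) is automatic if $\mathbb X$ is finite. Indeed, each $\mathbf v$ satisfies $\mathsf P(\|\mathbf y-\mathbf A\mathbf v\|<c_0\sqrt n)\le(Kc_0)^k$, and a union bound applies for small $c_0$. It is also automatic if $\alpha>1$, because the residual contains the part of $\mathbf z$ orthogonal to the range of $\mathbf A$. The matrices in (c) belong to the class of [1] whenever the spectral distribution of $\mathbf C$ converges.

For a tuple $\mathcal I$ of $L$ distinct users and a continuous function $f$ on $\mathbb X^{2L}$, let
$$P_{\mathcal I}(f)=\mathsf E\big[f(\mathbf x_{\mathcal I},\hat{\mathbf x}_{\mathcal I})\,\big|\,\mathbf A\big],$$
and let $\bar P(f)$ be its average over all such tuples. We say that *$L$-user index independence* holds if, for every $f$,
$$P_{(1,\dots,L)}(f)-\bar P(f)\to0\quad\text{in probability}.$$
For $L=1$, this says that for a typical matrix, all but a vanishing fraction of the users see nearly the same channel.

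## III. Fixed-Matrix Decoupling Principle

Let $\mathbf e=\hat{\mathbf x}-\mathbf x$, and define
$$\bar e=\frac1n\sum_je_j,\qquad m_j=\mathsf E[e_j|\mathbf A],\qquad \bar m=\frac1n\sum_jm_j,\qquad D=\frac{\mathbf z^{\mathsf T}\mathbf A\mathbf e}{n\lambda_0}.$$
Here $m_j$ is the bias of user $j$, and $n\,\mathsf ED$ is the usual number of degrees of freedom of the fit $\mathbf A\hat{\mathbf x}$.

**Theorem.** *Let (a)–(e) hold.*

1. *The following are equivalent:*
   - *(i) $\bar e\to0$ in probability;*
   - *(ii) $L$-user index independence holds for every $L$;*
   - *(iii) 2-user index independence holds.*
2. *There is $c>0$ such that $\mathsf P(D\ge c)\to1$, and*
$$\mathsf E\,\frac1n\sum_j(m_j-\bar m)^2\ \ge\ \frac{(\mathsf E[\bar eD])^2}{\alpha}-o(1).\tag{2}$$
*If the positive or the negative part of $\bar e$ tends to zero in probability, then (i) is also equivalent to 1-user index independence.*

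Before the derivation, we give three consequences.

**Symmetric systems:** Suppose that $\mathbb X$, $\mathrm p_x$ and $u$ are invariant under a reflection $v\mapsto b-v$. The map $(\mathbf a_j,x_j)\mapsto(-\mathbf a_j,b-x_j)$ preserves the law of the system. It changes the sign of $e_j$ and leaves the other errors unchanged. Hence the errors are uncorrelated, $\mathsf E\bar e^2\to0$, and (ii) holds. This covers maximum-likelihood detection of equiprobable BPSK or PAM symbols for all $\alpha$ and $\lambda_0$, whether or not replica symmetry is broken.

**Self-averaging:** Suppose that the empirical law of the pairs $(x_j,\hat x_j)$ converges weakly in probability to a deterministic law $\mathrm p$, for instance that of one of the scalar systems in [1]. Then $\bar P(f)\to\int f\,\mathrm{dp}^{\otimes L}$ and $\bar e\to\mathsf E_{\mathrm p}(\hat x-x)$.

If $\mathsf E_{\mathrm p}\hat x=\mathsf E_{\mathrm p}x$, the conditional law of $L$ users therefore converges in probability to $\mathrm p^{\otimes L}$. Otherwise, the conditional law of one user has no deterministic limit, since such a limit would imply 1-user index independence. Thus assumption (f) of [1], read in probability, holds exactly when the decoupled system is unbiased on average.

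**On-off symbols:** Let $\mathbb X=\{0,1\}$ and $\mathsf P(x=1)=p\in(0,1/2)$. Take the exact MAP detector, so that $\lambda=\lambda_0$ and $u(v)=\ell v$ with $\ell=\log\frac{1-p}p$. Comparison with $\mathbf v=\mathbf 0$ gives $\lambda_0\ell\|\hat{\mathbf x}\|^2\le\|\mathbf A^{\mathsf T}\mathbf y\|\|\hat{\mathbf x}\|$. With probability tending to one,
$$\frac1n\sum_j\hat x_j=\frac{\|\hat{\mathbf x}\|^2}n\le \frac{K(1+\lambda_0)}{(\lambda_0\ell)^2},$$
where $K$ does not depend on $\lambda_0$. For large $\lambda_0$, this gives $\bar e\le-p/2$. By (2), the probabilities $\mathsf P(\hat x_j=1|\mathbf A)$ keep a nonvanishing spread across users, so self-averaging fails. Translating the alphabet gives the same failure for a zero-mean source.

## IV. Derivation of the Fixed-Matrix Decoupling Principle

We use three standard Gaussian facts [15]. The first is the Poincaré inequality $\operatorname{Var}\phi(\mathbf g)\le\mathsf E\|\nabla\phi(\mathbf g)\|^2$ for a standard Gaussian vector $\mathbf g$. The other two concern a centered Gaussian process with its $L^2$ metric. Up to universal factors, its expected supremum is at least the diameter of the index set, and at least $\varepsilon\sqrt{\log\mathcal N_\varepsilon}$, where $\mathcal N_\varepsilon$ is the $\varepsilon$-covering number (Sudakov's bound).

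By rotating $\mathbf y$, we take $\mathbf C$ diagonal. For $\mathbf v\in\mathbb X^n$, put
$$\mathbf e(\mathbf v)=\mathbf v-\mathbf x,\qquad \mathbf r(\mathbf v)=\mathbf z-\mathbf A\mathbf e(\mathbf v),\qquad H(\mathbf v)=\tfrac12\|\mathbf r(\mathbf v)\|^2+\lambda\sum_ju(v_j).$$
Let $\mathcal E=\min H$, $\mathbf r=\mathbf r(\hat{\mathbf x})$ and $\mathbb V_\theta=\{\mathbf v:H(\mathbf v)\le\mathcal E+\theta\}$. The variable $Y=1+\|\mathbf A\|_{\rm op}^2+\|\mathbf z\|^2/n$ has bounded moments of all orders, and
$$\|\mathbf e(\mathbf v)\|^2\le Kn,\qquad\|\mathbf r(\mathbf v)\|^2\le KYn.$$
The minimum $\mathcal E$ is locally Lipschitz in $(\mathbf A,\mathbf z)$. At its points of differentiability, every minimizer satisfies
$$\nabla_{\mathbf z}\mathcal E=\mathbf r,\qquad\nabla_{\mathbf A}\mathcal E=-\mathbf r\mathbf e^{\mathsf T}.\tag{3}$$
Thus $\mathbf r$ is almost surely unique, and so is $\mathbf e$ when $\mathbf r\ne\mathbf 0$. On the event $\mathbf r=\mathbf 0$, whose probability vanishes by (e), we redefine $\mathbf e=\mathbf 0$. This preserves (3), affects no assertion of the theorem, and makes the users exactly exchangeable.

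We write $\mathcal E[\mathbf w]$, $\mathbf r[\mathbf w]$ and $\mathbf e[\mathbf w]$ when $\mathbf z$ is replaced by $\mathbf w=\mathbf z+\boldsymbol\delta$. This replacement adds $\boldsymbol\delta^{\mathsf T}\mathbf r(\mathbf v)+\|\boldsymbol\delta\|^2/2$ to $H(\mathbf v)$. Applying this shift formula in both directions, any minimizer $\mathbf v_{\mathbf w}$ for the noise $\mathbf w$ satisfies
$$\mathbf v_{\mathbf w}\in\mathbb V_\Delta,\qquad|\mathcal E[\mathbf w]-\mathcal E|\le\Delta,\qquad \Delta=|\boldsymbol\delta^{\mathsf T}\mathbf r|+|\boldsymbol\delta^{\mathsf T}\mathbf r[\mathbf w]|+\|\boldsymbol\delta\|^2.\tag{4}$$

For $t\in[0,1]$, primes refer to a second system with matrix $\mathbf G'=t\mathbf G+\sqrt{1-t^2}\,\tilde{\mathbf G}$, where $(\tilde{\mathbf G},\mathbf x',\mathbf z')$ is an independent copy of $(\mathbf G,\mathbf x,\mathbf z)$. For a square-integrable array $T(\mathbf G)$, let $T_d$ be its component of Hermite degree $d$. Then [16]
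$$\mathsf E\langle T,T'\rangle=\sum_{d\ge0}t^d\|T_d\|_2^2,\qquad\|\nabla_{\mathbf G}T\|_2^2=\sum_{d\ge0}d\,\|T_d\|_2^2.\tag{5}$$
Averaging over some rows or columns of $\mathbf G$ commutes with $T\mapsto T_d$. Our central objects are
$$\mathbf M=\tfrac1n\mathsf E[\mathbf r\mathbf r^{\mathsf T}|\mathbf G],\qquad\mathbf N=\tfrac1n\mathsf E[\mathbf e\mathbf e^{\mathsf T}|\mathbf G],$$
together with $h_{\mathbf M}(t)=\mathsf E\operatorname{Tr}\mathbf M\mathbf M'$ and $h_{\mathbf N}(t)=\mathsf E\operatorname{Tr}\mathbf N\mathbf N'$. Both functions are bounded by $K$.

We will show that (i) implies $\|\mathbf M\|_2\to0$. An induction eliminates each fixed Hermite degree, and averaging over the noise controls the high degrees.

**Near-minimizers:** We first bound the size of $\mathbb V_\theta$. Let $(\tilde{\mathbf A},\tilde{\mathbf z})$ be an independent copy of $(\mathbf A,\mathbf z)$, and put $\tilde{\mathbf r}(\mathbf v)=\tilde{\mathbf z}-\tilde{\mathbf A}\mathbf e(\mathbf v)$. Replacing $(\mathbf A,\mathbf z)$ by $\sqrt{1-\tau}(\mathbf A,\mathbf z)+\sqrt\tau(\tilde{\mathbf A},\tilde{\mathbf z})$ preserves $\mathsf E\mathcal E$. The new cost of $\mathbf v$ is at most
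$$H(\mathbf v)+\sqrt{\tau(1-\tau)}\,\mathbf r(\mathbf v)^{\mathsf T}\tilde{\mathbf r}(\mathbf v)+\tfrac\tau2\|\tilde{\mathbf r}(\mathbf v)\|^2.$$
Minimize over $\mathbb V_\theta$, take expectations, and use the sign symmetry of $\tilde{\mathbf r}$. With $\tau=\theta/n$, we get
$$\mathsf E\sup_{\mathbf v\in\mathbb V_\theta}n^{-1/2}\,\mathbf r(\mathbf v)^{\mathsf T}\tilde{\mathbf r}(\mathbf v)\le K\sqrt\theta.\tag{6}$$
Given $(\mathbf A,\mathbf x,\mathbf z)$, this is the supremum of a centered Gaussian process. Its metric is equivalent to the Euclidean distance between the points
$$\big(\mathbf r(\mathbf v)/\sqrt n,\ \mathbf r(\mathbf v)\mathbf e(\mathbf v)^{\mathsf T}/n\big).$$
By Sudakov's bound, the set of these points has $\varepsilon$-covering number $O_P(1)$. Where $\|\mathbf r(\mathbf v)\|\ge c\sqrt n$, the vector $\mathbf e(\mathbf v)/\sqrt n$ is a Lipschitz function of this point.

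We next exclude near-ties for one user. For $\mathbf v\in\mathbb V_1$ and $s=\pm1$, two applications of the shift formula give
$$-s\,\mathbf a_1^{\mathsf T}\mathbf r(\mathbf v)\le1+\|\mathbf a_1\|^2+|\mathbf a_1^{\mathsf T}\mathbf r[\mathbf z+s\mathbf a_1]|.$$
Exchangeability gives $\mathsf E(\mathbf a_1^{\mathsf T}\mathbf r)^2=\mathsf E\|\mathbf A^{\mathsf T}\mathbf r\|^2/n\le K$. Given $\mathbf A$, the density of $\mathbf z+s\mathbf a_1$ with respect to the law of $\mathbf z$ has second moment $\exp(\|\mathbf a_1\|^2/\lambda_0)$, whose mean is bounded for large $n$. By Cauchy–Schwarz, $Z=\sup_{\mathbb V_1}|\mathbf a_1^{\mathsf T}\mathbf r(\mathbf v)|$ satisfies $\mathsf EZ\le K$.

Now let $\theta\le1$, and replace only $\mathbf a_1$ by $\sqrt{1-\theta}\,\mathbf a_1+\sqrt\theta\,\tilde{\mathbf a}_1$. The new cost of $\mathbf v\in\mathbb V_\theta$ is at most
$$\mathcal E+\theta-\sqrt\theta\,e_1(\mathbf v)\mathbf r(\mathbf v)^{\mathsf T}\tilde{\mathbf a}_1+K\theta\big(Z+\|\mathbf a_1\|^2+\|\tilde{\mathbf a}_1\|^2\big).$$
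As before, $\mathsf E\sup_{\mathbb V_\theta}e_1(\mathbf v)\mathbf r(\mathbf v)^{\mathsf T}\tilde{\mathbf a}_1\le K\sqrt\theta$. Together with (6), this bounds the expected diameters of $\{e_1(\mathbf v)\mathbf r(\mathbf v)\}$ and $\{\mathbf r(\mathbf v)\}$ over $\mathbb V_\theta$ by $K\sqrt{\theta n}$. Finally,
$$|v_1-\hat x_1|\,\|\mathbf r\|\le\|e_1(\mathbf v)\mathbf r(\mathbf v)-e_1\mathbf r\|+K\|\mathbf r(\mathbf v)-\mathbf r\|.$$
We have proved the following.

**Proposition 1.** *Under (a)–(d), for fixed $\theta,\varepsilon,c>0$, the sets*
$$\{\mathbf r(\mathbf v)/\sqrt n:\mathbf v\in\mathbb V_\theta\},\qquad\{\mathbf e(\mathbf v)/\sqrt n:\mathbf v\in\mathbb V_\theta,\ \|\mathbf r(\mathbf v)\|\ge c\sqrt n\}$$
*have $\varepsilon$-covering numbers $O_P(1)$. If (e) also holds, then for $\theta\le1$,*
$$\limsup_n\ \mathsf E\sup_{\mathbf v\in\mathbb V_\theta}|v_1-\hat x_1|\le K\sqrt\theta .$$

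**Dependence on few directions:** Let $\mathbf g=(\mathbf g_1,\dots,\mathbf g_L)$ consist of $L$ columns or $L$ rows of $\mathbf G$. Let $\mathbf G^-$ be the rest of $\mathbf G$, and put $\eta=(\mathbf G^-,\mathbf x,\mathbf z)$. Consider a function $\phi(\mathbf g,\eta)$, locally Lipschitz in $\mathbf g$, with $\nabla_{\mathbf g_i}\phi=s_i\boldsymbol\rho$. Assume that the scalars $s_i$ and $\|\boldsymbol\rho\|$ have bounded moments of all orders.

Call $\boldsymbol\rho$ *confined* if, for every $\varepsilon>0$, there are an integer $R$ and orthogonal projections $\mathbf Q(\eta)$ of rank at most $R$ such that
$$\limsup_n\mathsf P(\|\mathbf Q^\perp\boldsymbol\rho\|>\varepsilon)\le\varepsilon.$$
Take any $\mathbf B(\eta)\succeq\mathsf E_{\mathbf g}\boldsymbol\rho\boldsymbol\rho^{\mathsf T}$, and let $\boldsymbol\Pi$ be its spectral projection for the eigenvalues above $\kappa>0$. Then
$$\mathsf E_{\mathbf g}\|\mathbf Q\boldsymbol\Pi^\perp\boldsymbol\rho\|^2\le\kappa R,\qquad\|\boldsymbol\Pi^\perp\boldsymbol\rho\|^2\le\|\boldsymbol\rho\|\big(\|\mathbf Q^\perp\boldsymbol\rho\|+\|\mathbf Q\boldsymbol\Pi^\perp\boldsymbol\rho\|\big).$$
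Write $\boldsymbol\Pi\mathbf g=(\boldsymbol\Pi\mathbf g_1,\dots,\boldsymbol\Pi\mathbf g_L)$. For confined $\boldsymbol\rho$, the Poincaré inequality and the moment bounds give
$$\lim_{\kappa\downarrow0}\limsup_n\mathsf E\operatorname{Var}(\phi\,|\,\eta,\boldsymbol\Pi\mathbf g)\le\lim_{\kappa\downarrow0}\limsup_n\mathsf E\sum_is_i^2\|\boldsymbol\Pi^\perp\boldsymbol\rho\|^2=0.\tag{7}$$
Moreover, $\boldsymbol\Pi\preceq\mathbf B/\kappa$, and the two systems have independent sources and noises. Hence
$$\mathsf E\operatorname{Tr}\boldsymbol\Pi\boldsymbol\Pi'\le\kappa^{-2}\,\mathsf E\operatorname{Tr}\bar{\mathbf B}\bar{\mathbf B}',\qquad\bar{\mathbf B}=\mathsf E[\mathbf B|\mathbf G^-].\tag{8}$$
We apply (7) and (8) first to columns and then to rows.

**Removing columns:** Let $\mathbf g$ be the first $L$ columns, $\mathcal I=(1,\dots,L)$, and $F=f(\mathbf x_{\mathcal I},\hat{\mathbf x}_{\mathcal I})$. A superscript minus refers to the system without these users. For $\mathbf v\in\mathbb R^L$, put
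$$\boldsymbol\delta_{\mathbf v}=-\sum_{i\le L}(v_i-x_i)\mathbf a_i,\qquad\phi_{\mathbf v}=\mathcal E^-[\mathbf z+\boldsymbol\delta_{\mathbf v}],\qquad\boldsymbol\rho_{\mathbf v}=n^{-1/2}\mathbf C^{1/2}\mathbf r^-[\mathbf z+\boldsymbol\delta_{\mathbf v}].$$
Then $\nabla_{\mathbf g_i}\phi_{\mathbf v}=-(v_i-x_i)\boldsymbol\rho_{\mathbf v}$, and $\hat{\mathbf x}_{\mathcal I}$ minimizes $\Psi(\mathbf v)=\phi_{\mathbf v}+\lambda\sum_{i\le L}u(v_i)$ over $\mathbb X^L$.

Fix $\mathbf v$. Given $\eta$, the vector $\boldsymbol\delta_{\mathbf v}$ is centered Gaussian with covariance at most $K\mathbf I/n$. Given instead $(\mathbf G^-,\mathbf x)$ and $\mathbf w=\mathbf z+\boldsymbol\delta_{\mathbf v}$, it is Gaussian with the same covariance bound and a mean of norm at most $K\|\mathbf w\|/n$. Thus $\Delta=O_P(1)$ in (4), applied to the reduced system. By Proposition 1, $\boldsymbol\rho_{\mathbf v}$ is confined.

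The function $\mathbf v\mapsto\phi_{\mathbf v}-\mathcal E^--\|\boldsymbol\delta_{\mathbf v}\|^2/2$ is concave, and by (4) it is $O_P(1)$ at each fixed point. The values of a concave function at the center and vertices of a cube control its Lipschitz constant on the concentric half-size cube. Therefore $\mathbf v\mapsto\phi_{\mathbf v}$ has Lipschitz constant $O_P(1)$ on $\mathbb X^L$.

Choose a finite $\mathbb X_0\subseteq\mathbb X$ such that $\{(v,u(v)):v\in\mathbb X_0\}$ is $\theta^2$-dense in the graph of $u$, and set
$$\tilde F=\frac1\theta\Big(\min_{\mathbb X_0^L}\big[\Psi+\theta f(\mathbf x_{\mathcal I},\cdot)\big]-\min_{\mathbb X_0^L}\Psi\Big).$$
This quotient is bounded by $\sup|f|$. Replacing $\mathbb X_0$ by $\mathbb X$ changes it by $\theta\,O_P(1)$ plus a term that vanishes with $\theta$, by uniform continuity of $f$. After this replacement, it lies between $F$ and $f(\mathbf x_{\mathcal I},\mathbf v^\theta)$, where $\mathbf v^\theta$ is the perturbed minimizer. The latter extends to an element of $\mathbb V_{2\theta\sup|f|}$. Proposition 1 thus gives
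$$\lim_{\theta\downarrow0}\limsup_n\|\tilde F-F\|_2=0.$$

For fixed $\theta$, the quotient $\tilde F$ is a Lipschitz function of finitely many $\phi_{\mathbf v}$. Take $\mathbf B=\sum_{\mathbf v\in\mathbb X_0^L}\mathsf E_{\mathbf g}\boldsymbol\rho_{\mathbf v}\boldsymbol\rho_{\mathbf v}^{\mathsf T}$. By (7), $\mathsf E[\tilde F|\eta,\boldsymbol\Pi\mathbf g]$ approximates $\tilde F$ in $L^2$ when $\kappa$ is small.

Given $(\mathbf G^-,\mathbf x)$, the vector $\mathbf w$ is centered Gaussian, with covariance within $K/n$ of $\lambda_0\mathbf I$ in operator norm. Its relative entropy with respect to the law of $\mathbf z$ is $O(1/n)$, so their total variation distance vanishes. Consequently,
$$\bar{\mathbf B}=|\mathbb X_0|^L\,\mathbf C^{1/2}\mathbf M^-\mathbf C^{1/2}+o(1)\quad\text{in }L^2.$$
By (5), the right side of (8) is at most a constant times $h_{\mathbf M^-}(t)$, plus $o(1)$.

**Removing rows:** Let $\mathbf g$ consist of rows $i\ne j$, which may vary with $n$, and let $F=r_ir_j$. A superscript minus now refers to the system without these two observations. Let $\mathbf e^-$ be the error vector of a minimizer of that system. Comparison with this minimizer shows that every minimizer $\mathbf v$ of $H$ satisfies
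$$H^-(\mathbf v)-\mathcal E^-+\tfrac12(r_i^2+r_j^2)\le\tfrac12\sum_{l\in\{i,j\}}\big(z_l-(\mathbf A\mathbf e^-)_l\big)^2.$$
Since $\mathbf e^-$ is independent of the two rows, the right side has bounded moments. Hence $r_i$ and $r_j$ have bounded moments, and $H^-(\mathbf v)-\mathcal E^-=O_P(1)$.

The same holds for the noise $\mathbf z+s\boldsymbol\iota_l$ with $l\in\{i,j\}$ and $s\in[0,1]$. Its density with respect to the law of $\mathbf z$ differs from one by at most $Ks$ in $L^2$, so (e) also survives the shift. By Proposition 1 for the reduced system, $\boldsymbol\rho=\mathbf e[\mathbf z+s\boldsymbol\iota_l]/\sqrt n$ is confined. By (3), the gradient of $\mathcal E[\mathbf z+s\boldsymbol\iota_l]$ in either row is $\boldsymbol\rho$ times a scalar with bounded moments.

Since $\mathcal E[\mathbf z+s\boldsymbol\iota_l]-s^2/2$ is concave in $s$, the difference $r_l-r_l[\mathbf z+s\boldsymbol\iota_l]+s$ is nonnegative. Its mean is at most $Ks$, by the density bound. Therefore
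$$\mathsf E|\tilde r_l-r_l|\le K\theta,\qquad\text{where }\tilde r_l=\big(\mathcal E[\mathbf z+\theta\boldsymbol\iota_l]-\mathcal E\big)/\theta.$$
Let $\chi$ be the indicator of $\{|z_i|,|z_j|\le\Lambda\}$. Clip $\tilde r_i$ and $\tilde r_j$ to $[-\Lambda,\Lambda]$, and let $\tilde F$ be their product times $\chi$. Taking $\Lambda$ large and then $\theta$ small makes $\|\tilde F-F\|_2$ arbitrarily small.

The variable $\tilde F$ is a Lipschitz function of $\chi\mathcal E[\mathbf w]$ at the three points $\mathbf w=\mathbf z,\ \mathbf z+\theta\boldsymbol\iota_i,\ \mathbf z+\theta\boldsymbol\iota_j$. Apply (7) with
$$\mathbf B=\frac\chi n\sum_{\mathbf w}\mathsf E_{\mathbf g}\,\mathbf e[\mathbf w]\mathbf e[\mathbf w]^{\mathsf T}.$$
The truncation by $\chi$ makes the densities of the shifts bounded, so $\bar{\mathbf B}\preceq K_\Lambda\mathsf E[\mathbf N|\mathbf G^-]$. By (5), the right side of (8) is at most a constant times $h_{\mathbf N}(t)$.

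Taking $F^\varepsilon=\mathsf E[\tilde F|\eta,\boldsymbol\Pi\mathbf g]$ in both cases, we obtain the following.

**Proposition 2.** *Assume (a)–(e). Let $F=f(\mathbf x_{\mathcal I},\hat{\mathbf x}_{\mathcal I})$ and $h=h_{\mathbf M^-}$ in the column case, and let $F=r_ir_j$ and $h=h_{\mathbf N}$ in the row case. For every $\varepsilon>0$, there are a constant $K_\varepsilon$, a projection $\boldsymbol\Pi(\eta)$ and a function $F^\varepsilon$ of $(\eta,\boldsymbol\Pi\mathbf g)$ such that, for all $t\in[0,1]$,*
$$|F^\varepsilon|\le K_\varepsilon,\qquad\limsup_n\|F-F^\varepsilon\|_2\le\varepsilon,\qquad\mathsf E\operatorname{Tr}\boldsymbol\Pi\boldsymbol\Pi'\le K_\varepsilon h(t)+o(1).$$

We use this through a correlation bound. Let $\Phi$ be a bounded function of $(\eta,\boldsymbol\Pi\mathbf g)$ whose Hermite expansion in $\mathbf g$ has no terms below degree $\nu$. Given $\eta$, its coefficient tensor of degree $m$ lies in $(\operatorname{ran}\boldsymbol\Pi\otimes\mathbb R^L)^{\otimes m}$. Given $(\eta,\eta')$, the degree-$m$ parts of $\Phi$ and $\Phi'$ therefore have correlation at most $(t\|\boldsymbol\Pi\boldsymbol\Pi'\|_{\rm op})^m$. With $T=\mathsf E[\Phi|\mathbf G]$, it follows that
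$$\sum_dt^d\|T_d\|_2^2=\mathsf E\,\Phi\Phi'\le t^\nu\sup|\Phi|^2\ \mathsf E(\operatorname{Tr}\boldsymbol\Pi\boldsymbol\Pi')^{\nu/2}.\tag{9}$$

**Low degrees:** Assume that $\bar e\to0$ in probability. We prove by induction on $d\ge0$ that
$$\|\mathbf M_d\|_2\to0,\qquad\|\mathbf N_d\|_2\to0\tag{10}$$
along every sequence in (a). Suppose that this holds for all degrees below $d$, which is vacuous for $d=0$. Then $\limsup_nh(t)\le Kt^d$ for both choices of $h$ in Proposition 2. Here we use that the systems with $n-2$ users also form a sequence as in (a).

Take $F=e_1e_2$ or $F=r_ir_j$. Let $\mathcal C=(1-\mathsf E_{\mathbf g_1})(1-\mathsf E_{\mathbf g_2})$ center in each of the two removed columns or rows. Applying (9) to $\Phi=\mathcal CF^\varepsilon$ with $\nu=2$ gives
$$\limsup_n\ t^d\big\|(\mathcal C\,\mathsf E[F^\varepsilon|\mathbf G])_d\big\|_2^2\le K_\varepsilon t^{d+2}.$$
Divide by $t^d$, let $t\downarrow0$, and then let $\varepsilon\downarrow0$. We obtain
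$$\big\|(\mathcal C\,\mathsf E[F|\mathbf G])_d\big\|_2\to0.\tag{11}$$

Changing the signs of row $i$ and of $z_i$ changes only the sign of $r_i$. Thus $\mathsf E[r_ir_j|\mathbf G]$ is odd in each of the two rows, and $\mathcal C$ leaves it unchanged. Since the sequence of pairs $(i,j)$ was arbitrary, (11) is uniform over $i\ne j$. The diagonal contributes $O(1/n)$ to $\|\mathbf M_d\|_2^2$. Hence $\|\mathbf M_d\|_2\to0$.

For the columns, let $w_{ij}=(\mathsf E[e_ie_j|\mathbf G])_d$, and let $\mathsf E_l$ average over column $l$. A Hermite monomial of degree $d$ involves at most $d$ columns. By exchangeability,
$$\|w_{ij}-\mathsf E_lw_{ij}\|_2^2\le\frac{Kd}{n-2},\qquad l\notin\{i,j\}.$$
Swapping users 1 and 3 gives $\mathsf E_1\mathsf E_3w_{12}=\mathsf E_1\mathsf E_3w_{32}$. Consequently,
$$\begin{aligned}\|\mathsf E_1w_{12}\|_2^2&=\|\mathsf E_1\mathsf E_3w_{12}\|_2^2+o(1)=\mathsf E\big[(\mathsf E_3w_{12})(\mathsf E_1w_{32})\big]+o(1)\\&=\mathsf E[w_{12}w_{32}]+o(1)=\Big\|\frac1n\sum_jw_{j2}\Big\|_2^2+o(1)\\&\le\mathsf E(\bar e\,e_2)^2+o(1)\to0.\end{aligned}$$
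This is the only use of the hypothesis $\bar e\to0$. By symmetry, $\|\mathsf E_2w_{12}\|_2\to0$ as well. Together with (11), this gives $\|w_{12}\|_2\to0$, and thus $\|\mathbf N_d\|_2\to0$. The induction is complete.

**High degrees:** We now prove, with no hypothesis on $\bar e$, that
$$\sum_dd\,\|\mathbf M_d\|_2^2\le K.\tag{12}$$
For fixed $n$, replace $\mathcal E$ by
$$\mathcal E_\beta=-\beta^{-1}\log\sum_{\mathbf v\in\mathbb X_\beta^n}e^{-\beta H(\mathbf v)}.$$
Here the finite sets $\mathbb X_\beta$ become dense in the graph of $u$, and $\log|\mathbb X_\beta|=o(\beta)$. Then $\mathcal E_\beta\to\mathcal E$ as $\beta\to\infty$. Since $\mathcal E_\beta-\|\mathbf z\|^2/2$ is concave in $\mathbf z$, the gradients in $\mathbf z$ converge almost everywhere. By dominated convergence, the corresponding matrices $\mathbf M$ converge in $L^2$. By Fatou's lemma, it suffices to prove (12) uniformly in $\beta$.

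In this step, write $\mathbf r=\nabla_{\mathbf z}\mathcal E_\beta$ and $\mathbf W=-\nabla_{\mathbf A}\mathcal E_\beta$. These are Gibbs averages of $\mathbf r(\mathbf v)$ and $\mathbf r(\mathbf v)\mathbf e(\mathbf v)^{\mathsf T}$, so $\|\mathbf r\|\le KY\sqrt n$ and $\|\mathbf W\|\le KYn$. Also $\nabla_{\mathbf z}\mathbf r=\mathbf I-\mathbf S$ with $\mathbf S\succeq0$. Equality of mixed derivatives gives $\partial r_a/\partial A_{ij}=-\partial W_{ij}/\partial z_a$. For fixed $(\mathbf A,\mathbf x)$, Gaussian integration by parts yields
$$\mathsf E_{\mathbf z}\Big[r_b\frac{\partial r_a}{\partial A_{ij}}\Big]=-\frac1{\lambda_0}\mathsf E_{\mathbf z}[z_ar_bW_{ij}]+\delta_{ab}\,\mathsf E_{\mathbf z}W_{ij}-\mathsf E_{\mathbf z}[S_{ab}W_{ij}].\tag{13}$$

We bound each term as an array in $(a,b,i,j)$. Let $K_{\mathbf A}$ denote a fixed polynomial in $\|\mathbf A\|_{\rm op}$. Bessel's inequality states that $\|\mathsf E_{\mathbf z}[\mathbf z\otimes\Xi]\|^2\le\lambda_0\mathsf E_{\mathbf z}\|\Xi\|^2$ for any array $\Xi$. It bounds the first term by $K_{\mathbf A}n^{3/2}$, and the second term satisfies this bound directly.

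For the third term, let tildes denote evaluation at an independent noise. Since $\operatorname{Tr}\mathbf S\tilde{\mathbf S}\ge0$,
$$\|\mathsf E_{\mathbf z}[\mathbf S\otimes\mathbf W]\|^2=\mathsf E_{\mathbf z,\tilde{\mathbf z}}\big[\operatorname{Tr}(\mathbf S\tilde{\mathbf S})\langle\mathbf W,\tilde{\mathbf W}\rangle\big]\le Kn^2\|\mathsf E_{\mathbf z}[Y\mathbf S]\|^2.$$
Another integration by parts gives
$$\mathsf E_{\mathbf z}[Y(\mathbf I-\mathbf S)]=\mathsf E_{\mathbf z}\big[(Y/\lambda_0-2/n)\,\mathbf z\mathbf r^{\mathsf T}\big].$$
Hence $\|\mathsf E_{\mathbf z}[Y\mathbf S]\|\le K_{\mathbf A}\sqrt n$, again by Bessel's inequality.

It follows from (13) that $\|\nabla_{\mathbf A}\mathsf E_{\mathbf z}\mathbf r\mathbf r^{\mathsf T}\|\le K_{\mathbf A}n^{3/2}$. The definition of $\mathbf M$ contributes a factor $n^{-1}$, and passing from $\mathbf A$ to $\mathbf G$ contributes at most $Kn^{-1/2}$. Thus $\|\nabla_{\mathbf G}\mathbf M\|\le K_{\mathbf A}$, and (5) proves (12).

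**Unbiased estimators:** Let $\bar e\to0$ in probability. By (10) and (12), $\limsup_n\|\mathbf M\|_2^2\le K/d$ for every $d$. Therefore $h_{\mathbf M}(1)\to0$ along every sequence in (a).

Apply Proposition 2 with the first $2L$ columns removed, to $F=f(\mathbf x_{\mathcal I},\hat{\mathbf x}_{\mathcal I})$ with $\mathcal I=(1,\dots,L)$. Use (9) with $\Phi=F^\varepsilon-\mathsf E_{\mathbf g}F^\varepsilon$, $\nu=1$ and $t=1$. Its right side tends to zero. Letting $\varepsilon\downarrow0$ gives
$$\big\|P_{\mathcal I}(f)-\mathsf E[P_{\mathcal I}(f)|\mathbf G^-]\big\|_2\to0.$$
The same holds for $\mathcal J=(L+1,\dots,2L)$. Swapping the two groups of users shows that the two conditional expectations given $\mathbf G^-$ coincide. Hence $\|P_{\mathcal I}(f)-P_{\mathcal J}(f)\|_2\to0$. By exchangeability, this norm is the same for all $\mathcal J$ disjoint from $\mathcal I$, and these make up all but a fraction $O(1/n)$ of the tuples. Averaging over $\mathcal J$, we conclude the following.

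**Proposition 3.** *Under (a)–(e), if $\bar e\to0$ in probability, then $L$-user index independence holds for every $L$.*

**Biased estimators:** For the converse, we find a direction, determined by $\mathbf A$, along which the users differ. The vectors $\boldsymbol\zeta=\mathbf z/\sqrt{\lambda_0}$ and $\boldsymbol\xi=\mathbf G\mathbf 1/\sqrt n$ are independent standard Gaussian vectors. They are independent of $\mathbf G^\perp=\mathbf G-\boldsymbol\xi\mathbf 1^{\mathsf T}/\sqrt n$, and
$$\mathbf r=\sqrt{\lambda_0}\,\boldsymbol\zeta-\bar e\,\mathbf C^{1/2}\boldsymbol\xi-n^{-1/2}\mathbf C^{1/2}\mathbf G^\perp\mathbf e.$$
In this step we let $\mathbf e$ be the error of an actual minimizer also on the negligible event $\mathbf r=\mathbf 0$.

Rotate each pair $(\zeta_i,\xi_i)$ through the angle $\omega/\sqrt{C_{ii}}$, and call the resulting minimum $\mathcal E^\omega$. Given $\mathbf x$, it has the law of $\mathcal E$. By (3) and the Poincaré inequality, $\mathsf E|\mathcal E^\omega-\mathcal E|\le K\sqrt n$. Evaluating the rotated cost at $\hat{\mathbf x}$ gives
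$$\mathcal E^{\pm\omega}\le\mathcal E\pm\omega U+KYn\omega^2,\qquad U=\mathbf r^{\mathsf T}\big(\sqrt{\lambda_0}\,\mathbf C^{-1/2}\boldsymbol\xi+\bar e\,\boldsymbol\zeta\big).$$
With $\omega=n^{-1/4}$, we obtain $\mathsf E|U|\le Kn^{3/4}$.

Put $\mathbf q=n^{-1}(\mathbf G^{\mathsf T}\mathbf G-k\mathbf I)\mathbf 1$. Substituting $\mathbf r=\mathbf z-\mathbf A\mathbf e$ gives
$$\frac U{\sqrt{\lambda_0}}=-\mathbf q^{\mathsf T}\mathbf e-n\bar eD+\bar e\,(\|\boldsymbol\zeta\|^2-k)+\sqrt{\lambda_0}\,\boldsymbol\zeta^{\mathsf T}\mathbf C^{-1/2}\boldsymbol\xi.$$
The last two terms are $O(\sqrt n)$ in $L^1$. Therefore
$$\mathsf E\Big|\frac1n\mathbf q^{\mathsf T}\mathbf e+\bar eD\Big|\to0.\tag{14}$$
A direct computation gives $\mathsf E\|\mathbf q\|^2/n=k(n+1)/n^2\to\alpha$. Also $\mathbf 1^{\mathsf T}\mathbf q/n=(\|\boldsymbol\xi\|^2-k)/n\to0$ in $L^2$. Conditioning on $\mathbf A$ in (14) yields
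$$\mathsf E\,\frac1n\sum_jq_j(m_j-\bar m)=-\mathsf E[\bar eD]+o(1),$$
and Cauchy–Schwarz proves (2).

We next bound $D$ from below. Let $H_0$ be the cost with $\mathbf z=\mathbf 0$, let $\mathbf v^0$ minimize it, and put
$$\psi(\mathbf z)=\max_{\mathbf v}\big[\mathbf z^{\mathsf T}\mathbf A\mathbf e(\mathbf v)-H_0(\mathbf v)\big].$$
The maximum is attained at $\hat{\mathbf x}$, so $n\lambda_0D\ge\psi(\mathbf z)-\psi(\mathbf 0)$. Condition on $\mathbf x$ and on a matrix with $\|\mathbf A\|_{\rm op}\le K$ and $\min_j\|\mathbf a_j\|\ge1/K$. Such matrices have probability tending to one.

At least half of the users satisfy $|\mathbf a_j^{\mathsf T}\mathbf A\mathbf e(\mathbf v^0)|\le K$. For each of them, let $s_j$ be the displacement from $v_j^0$ to the farther endpoint of $\mathbb X$, so that $|s_j|\ge\operatorname{diam}(\mathbb X)/2$. Making any $m$ of these displacements raises $H_0$ by at most $K_1m$, for a constant $K_1$. Make exactly those for which $s_j\mathbf a_j^{\mathsf T}\mathbf z>K_1+1$, and let $m(\mathbf z)$ be their number. Then
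$$\psi(\mathbf z)-\psi(\mathbf 0)\ge\mathbf z^{\mathsf T}\mathbf A\mathbf e(\mathbf v^0)+m(\mathbf z),\qquad\mathsf E_{\mathbf z}m(\mathbf z)\ge n/K.$$
The function $\psi$ is $K\sqrt n$-Lipschitz, so its variance is at most $Kn$. Hence $\mathsf P(D\ge c)\to1$ for some $c>0$.

Suppose now that 2-user index independence holds. With $f=e_1e_2$, it gives
$$\big\|\mathbf N-\bar P(f)\mathbf 1\mathbf 1^{\mathsf T}/n\big\|_2\to0.$$
Thus $\mathsf E(\mathbf q^{\mathsf T}\mathbf e/n)^2=\mathsf E\,\mathbf q^{\mathsf T}\mathbf N\mathbf q/n\to0$. By (14) and the lower bound on $D$, we get $\bar e\to0$ in probability.

Finally, suppose that the positive or the negative part of $\bar e$ tends to zero. Since $\mathsf ED^2\le K$, we have $|\mathsf E[\bar eD]|\ge c\,\mathsf E|\bar e|-o(1)$. By (2), 1-user index independence then forces $\bar e\to0$. This proves the next proposition, which together with Proposition 3 completes the proof of the theorem.

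**Proposition 4.** *Under (a)–(e), 2-user index independence implies $\bar e\to0$ in probability, and part 2 of the theorem holds.*

**An outlying eigenvalue:** We now drop constraint (c). Let $k=n-1$, and let $\mathbf A$ have orthonormal rows spanning the orthogonal complement of a standard Gaussian vector $\mathbf g\in\mathbb R^n$. Then $\mathbf A^{\mathsf T}\mathbf A$ has Haar eigenvectors, and its limiting spectrum is a point mass at one. This ensemble is allowed in [1].

Take $\mathbb X=\{\pm a,\pm1\}$ with $0<a<1$, and let the source be uniform on $\{\pm a\}$. Set $\lambda=1$, $u(\pm1)=0$, $u(\pm a)=1$ and $\lambda_0=a^2/36$. This is a binary detector which overestimates the amplitude. The reflection argument of Section III gives $\bar e\to0$.

Write $\mathbf z=\mathbf A\mathbf w$ with an independent $\mathbf w\sim\mathcal N(\mathbf 0,\lambda_0\mathbf I_n)$. Then
$$\|\mathbf y-\mathbf A\mathbf v\|^2=\min_{s\in\mathbb R}\|\mathbf x+\mathbf w+s\mathbf g-\mathbf v\|^2.$$
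For fixed $s$, the values $\pm a$ are never optimal. Hence $\hat x_j=\operatorname{sgn}(x_j+w_j+\hat sg_j)$, where $\hat s$ minimizes
$$\frac1n\sum_j\big(|x_j+w_j+sg_j|-1\big)^2.$$
With probability tending to one, this function exceeds $s^2/2-K$ for all $s$. It converges locally uniformly to $\mathsf E(|a+\sqrt{\lambda_0+s^2}\,g_1|-1)^2$. As $a\downarrow0$, this limit tends locally uniformly to $s^2-2\sqrt{2/\pi}\,|s|+1$, whose minimizers are $\pm\sqrt{2/\pi}$. For small fixed $a$, we thus have $1/2\le|\hat s|\le1$ with probability tending to one.

On this event, a user with $|g_j|\le a/2$ has a sign error only if $|w_j|\ge a/2$, which is three standard deviations. A user with $|g_j|\ge4a$ has $\hat x_j=\operatorname{sgn}(\hat sg_j)$ unless $|w_j|\ge a$, which is six standard deviations. Bessel's inequality gives
$$\sum_j\big(\mathsf E[\operatorname{sgn}(x_j)\operatorname{sgn}(\hat s)\,|\,\mathbf g]\big)^2\le1,$$
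so all but a bounded number of the latter users have sign-error probability above $0.49$. Both groups contain a positive fraction of the users.

**Proposition 5.** *For this orthogonally invariant ensemble and sufficiently small $a$, we have $\bar e\to0$ in probability. Nevertheless, with probability tending to one over $\mathbf A$, a positive fraction of the users have conditional sign-error probability below $0.01$, and a positive fraction have it above $0.49$.*

## V. Conclusion

Under constraints (a)–(e), one scalar decides whether a MAP estimator treats its users alike for a fixed Gaussian matrix. If the average error vanishes, every fixed group of users sees asymptotically the same joint channel. If it converges to a nonzero constant, the individual biases are correlated with the explicit vector $\mathbf q$, and averaging over further transmissions does not remove the differences. The criterion makes no reference to the number of RSB steps. In particular, a biased scalar system from [1] cannot describe the individual users of a fixed matrix in this class.

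We have not proved that the user-averaged law converges, nor identified it with a replica solution. Our convergence is in probability, and we give no rate and no bound uniform over all users. The limiting law of an individual user in the biased case remains to be determined. Proposition 5 shows that an extension to general orthogonally invariant matrices requires more than convergence of the spectral distribution.
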